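# Probabilistic Linear Explanations Forget Their Anchor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic linear explanation is a sparse hyperplane through the instance to be explained, and it is judged by how little the prediction varies on that hyperplane. We ask how much the best achievable relevance depends on the instance, and show that it hardly does. For every model under the uniform distribution, if one instance has a $k$-sparse explanation with relevance error $r$, then for all $t\ge3$, every instance with the same prediction has a $(k+t)$-sparse explanation with error at most $r+t2^{-t}$. Under localized distributions, passing through the instance amounts to a lower bound on coverage. This loss of locality makes linear explanations easier to compute than the subset explanations they generalize. For classification and regression trees with $L$ leaves under the uniform distribution, the optimal error can be approached within any fixed $\varepsilon$ in polynomial time using $\log_2L+O(1)$ extra features, and in time $L^{O(\log\log L)}$ using none. Both results are tight: under Gap-ETH, time $L^{o(\log\log L)}$ does not suffice even with $(1-\gamma)\log_2L$ extra features, for any fixed $\gamma>0$.

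**Keywords:** Explainable Artificial Intelligence, Probabilistic Explanations, Sparse Linear Functions, Decision Trees, Approximation Schemes

## 1. Introduction

A local explanation should tell a user why a model $f$ made its prediction on her own instance $x\in\{-1,+1\}^d$. Formal explainability makes this precise by selecting a region that contains $x$ and measuring how stable the prediction is there. For probabilistic subset explanations (Wäldchen et al., 2021; Izza et al., 2023), the region is obtained by freezing a few features. With the loss $\ell(y,y')=\frac14(y-y')^2$ and a distribution $\mathcal D$, the task is

$$\text{minimize}\quad \mathbb E_{z\sim\mathcal D}\big[\ell(f(z),f(x))\mid z_S=x_S\big]\qquad\text{subject to}\quad |S|\le k. \tag{P1}$$

Koriche, Lagniez and Tran (2025, 2026) replace the subset with a sparse linear function, so that features may compensate for one another:

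$$\text{minimize}\quad \mathbb E_{z\sim\mathcal D}\big[\ell(f(z),f(x))\mid w\cdot z=w\cdot x\big]\qquad\text{subject to}\quad w\cdot x=f(x),\ \ \|w\|_0\le k. \tag{P2}$$

The objective is called the *relevance error*. The region selected by $w$ is a union of subcubes, only one of which contains $x$. In their hardness proof, Koriche et al. (2026) note that the quality of $w$ may come from the other subcubes, and they build special instances on which this is harmless. We take up the question behind that obstacle: *how much does the optimum of (P2) depend on the instance being explained?*

**Example 1.** A bank approves a loan if the applicant has a guarantor ($z_1=+1$) or passes ten solvency checks ($z_2=\dots=z_{11}=+1$). The form also records four attributes $z_{12},\dots,z_{15}$ that the model ignores. Applicant $x$ has no guarantor and has all other features equal to $+1$, so she is approved because of her solvency. Under the uniform distribution, her best subset explanation with five features has error $31/64$. Now consider

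$$w\cdot z=z_1+\tfrac12(z_{12}+z_{13}+z_{14}+z_{15}).$$

This function is 5-sparse and satisfies $w\cdot x=1=f(x)$. It selects seven subcubes of equal size. One contains $x$, and the other six consist of applicants with a guarantor. Its error is thus below $1/7$, although it mentions none of the checks that she passed.

Section 3 shows that this happens for every model. Any subcube, however far from $x$, can be attached to $x$ using a few arbitrary features and a single negative contribution. Under the uniform distribution, the optimum of (P2) therefore depends on $x$ only through $f(x)$, up to an error $\varepsilon$ and about $\log_2(1/\varepsilon)$ features.

This has an unexpected computational consequence. On decision trees, (P1) has no nontrivial additive approximation unless SAT is solvable in quasi-polynomial time (Kozachinskiy, 2023). The search space of (P2) is much larger, yet the problem turns out to be easier. We determine its complexity on trees with $L$ leaves, under the uniform distribution and for fixed additive error $\varepsilon$:

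| Features allowed beyond $k$ | Time, up to a polynomial factor | Reference |
|---|---|---|
| $\log_2L+O(\log(1/\varepsilon))$ | polynomial | Theorem 3 |
| from $0$ to $(1-\gamma)\log_2L$ | $L^{O(\log\log L)}$, but not $L^{o(\log\log L)}$ under Gap-ETH | Theorems 4 and 6 |

Our contributions are the following.

- We show that optimal linear explanations are equivalent to unanchored subcubes under the uniform distribution, with an overhead that is optimal to first order. At every locality level, they are equivalent to unanchored hyperplanes of sufficient coverage.
- We show that, under the uniform distribution, some explanation within $\varepsilon$ of optimal selects only $O(\varepsilon^{-4})$ subcubes, whatever the model, the dimension and the budget.
- We give two algorithms that optimize relevance directly on decision trees. A single lower bound matches the overhead of the first and the running time of the second.

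Section 2 discusses earlier work, and Section 3 proves the locality results. Section 4 gives the polynomial-time explainer and the lower bound. Sections 5 and 6 develop the approximation scheme, and Section 7 concludes.

## 2. Related Work

Earlier results fall into two groups, according to the class of explanations they study.

### 2.1 Probabilistic Explanations

The decision version of (P1) is $\mathsf{NP}^{\mathsf{PP}}$-hard for circuits (Wäldchen et al., 2021) and $\mathsf{NP}$-hard for decision trees (Arenas et al., 2022). For trees and any fixed $\varepsilon>0$, Kozachinskiy (2023) reduces SAT in quasi-polynomial time to distinguishing two cases: some subset of size at most $d^{\varepsilon}$ has error at most $\varepsilon$, or every subset of size below $d-d^\varepsilon$ has error above $1-\varepsilon$.

Positive results include guarantees for random instances (Blanc et al., 2021), a relaxation for linear classifiers (Subercaseaux et al., 2025), and fixed-parameter algorithms (Ordyniak et al., 2026). The global explanations of Bassan et al. (2026) and Koriche and Bounia (2026) remove the instance on purpose, by averaging over it. In our results the instance disappears from a problem that was meant to be local.

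Our proofs for trees borrow several ideas. An implicant of a DNF lies within logarithmically many literals of one of its terms, a fact used by Umans (2001). Branching only on influential variables is the source of the $L^{O(\log\log L)}$ bound of Blanc et al. (2022) for properly learning trees. Kozachinskiy (2023) uses a tree whose first tests select a constraint of an exact hitting set instance. Grouping clauses into large alphabets is standard in reductions from Gap-ETH (e.g., Manurangsi, 2020).

### 2.2 Linear Explanations

Linear surrogates were popularized by LIME (Ribeiro et al., 2016). Slack et al. (2020) showed that such explainers can be misled by modifying the model. Our constructions leave the model untouched.

The closest work is Koriche et al. (2026). They prove that (P2) is $\mathsf{NP}^{\mathsf{PP}}$-hard for neural networks, and their Extraction Lemma is the easy half of our Theorem 1. Their algorithms minimize a surrogate, the fidelity error. The resulting guarantees bound relevance in terms of fidelity, and do not compare it with the optimum of (P2). They ask whether relevance can be optimized directly, even for restricted models. Theorems 3 and 6 do so for decision trees.

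## 3. Problem Formulation and Locality

We first describe the regions that linear explanations can select, and then measure what is gained by requiring them to contain $x$.

### 3.1 Notation

**Sets and Vectors.** We write $[d]=\{1,\dots,d\}$, and $u_K$ for the restriction of a vector $u$ to the coordinates in $K$. The all-zeros and all-ones vectors are $\mathbf 0$ and $\mathbf 1$. The symbol $\log$ denotes the binary logarithm.

**Subcubes and Trees.** A *subcube* fixes the values of some features, whose number is its *codimension*. We identify it with its set of literals, called a *term*. A decision tree is given explicitly, has $L\ge4$ leaves with rational labels in $[-1,+1]$, and tests no feature twice on a path. Each leaf is a subcube whose codimension is its depth.

### 3.2 Problem Formulation

Let $f:\{-1,+1\}^d\to[-1,+1]$ and $x\in\{-1,+1\}^d$. As in Koriche et al. (2026), we exclude the degenerate case $f(x)=0$, and we allow an intercept that counts towards the sparsity. We give it the index $0$, with $z_0=1$. An *explanation* is a vector $w\in\mathbb R^{d+1}$ with $w\cdot x=f(x)$. It *selects* the event $\{z: w\cdot z=w\cdot x\}$.

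For a locality level $\sigma\ge0$, the distribution $\mathcal D$ keeps each coordinate of $x$ independently with probability $\pi=1/(1+e^{-\sigma})$ and flips it otherwise. It is uniform when $\sigma=0$. For an event $E$, let

$$\mathsf R(E)=\mathbb E_{z\sim\mathcal D}[\ell(f(z),f(x))\mid z\in E].$$

We write $\mathsf R(w)$ for the error of the event selected by $w$, and $\mathrm{opt}_k(x)$ for the optimum of (P2). If $k\ge d$, then $\mathrm{opt}_k(x)=0$, since the *full explanation* $w_i=f(x)x_i/d$ for $i\in[d]$ selects only $x$.

Losses lie in $[0,1]$, so Markov's inequality gives, for $\eta\in(0,1]$,

$$\mathbb P\big[\ell(f(z),f(x))\le \mathsf R(E)+\eta\ \big|\ z\in E\big]\ge\eta. \tag{1}$$

The *flip vector* of $z$ is $u(z)\in\{0,1\}^d$, where $u_i=1$ if and only if $z_i\ne x_i$. In terms of the *contributions* $v_i=w_ix_i$ for $i\in[d]$, we have $w\cdot x-w\cdot z=2\,v\cdot u(z)$. So $w$ selects the instances with $v\cdot u(z)=0$.

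**Definition 1 (Flats).** A *flat* over $K\subseteq[d]$ is a set $P=V\cap\{0,1\}^K$, where $V$ is a linear subspace of $\mathbb R^K$. The *cell* of $a\in\{0,1\}^K$ is the subcube $\{z:u(z)_K=a\}$, and the cell of $\mathbf 0$ is the *anchor cell*. The *region* of $P$ is the union of the cells of its points, and $\mathsf R(P)$ is the error of this region. The *cost* of $P$ is $|K|+1$ if $\mathbf 1\in P$, and $|K|$ otherwise.

Passing to a smaller flat over the same set $K$ never increases the cost. The flat *spanned* by some $0/1$ vectors is the set of $0/1$ vectors in their linear span.

**Lemma 1 (Realization).** *Every $k$-sparse explanation selects the region of a flat of cost at most $k$. Conversely, given vectors spanning a flat of cost at most $k$, a $k$-sparse explanation selecting its region can be computed in polynomial time.*

*Proof.* Given $w$, let $K$ be the set of features with nonzero weight and let $P=\{u\in\{0,1\}^K:v_K\cdot u=0\}$. If $\mathbf 1\in P$, the contributions sum to zero, so $w_0=f(x)\neq0$. In both cases the cost is at most $\|w\|_0$.

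Conversely, let $V$ be the span, and compute an integer basis $b_1,\dots,b_s$ of $V^\perp$. Take an integer $M>2\max_j\|b_j\|_1$ and set $v=\sum_jM^jb_j$, with $v=\mathbf 0$ if $s=0$. For $u\in\{0,1\}^K$, the integers $b_j\cdot u$ have magnitude below $M/2$. Hence $v\cdot u=0$ if and only if they all vanish, that is, $u\in V$. If $\mathbf 1\notin V$, set $w_i=f(x)v_ix_i/(v\cdot\mathbf 1)$ on $K$. Otherwise, set $w_i=v_ix_i$ on $K$ and $w_0=f(x)$. ∎

### 3.3 Problem Locality

Both results of this subsection follow one plan. We cut a region that need not contain $x$ into a few pieces, each of which becomes a flat once the anchor cell is added. Since the anchor cell is small, one of these flats is almost as good as the region.

**Lemma 2 (Anchoring).** *Let $\mathcal C$ be any subcube, fixing a set $S$ of features. Let $T$ be any set of $t\ge3$ other features, and let $k=|S|+t$. Some $k$-sparse explanation, using no feature outside $S\cup T$, satisfies*

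$$\mathsf R(w)\le \mathsf R(\mathcal C)+(t-1)\,\frac{\pi^k}{\mathcal D(\mathcal C)}.$$

*Proof.* If $x\in\mathcal C$, realize the flat $\{\mathbf 0\}$ over $S$. Otherwise, let $F\subseteq S$ be the nonempty set of features on which $\mathcal C$ disagrees with $x$, and pick $i_0\in F$. For $j\in[t-1]$, define contributions on $S\cup T$ by

$$v_i=\begin{cases}1& i\in T,\\ t+1& i\in F\setminus\{i_0\},\\ (t+1)|F|& i\in S\setminus F,\\ -j-(t+1)(|F|-1)& i=i_0.\end{cases}$$

Their sum is at least $t-j>0$, so they can be rescaled into an explanation $w^j$ without intercept.

Suppose that $v\cdot u=0$ for some $u\in\{0,1\}^{S\cup T}$. If $u_{i_0}=0$, then $u=\mathbf 0$, as all other contributions are positive. If $u_{i_0}=1$, then $u$ vanishes on $S\setminus F$, where each contribution exceeds $|v_{i_0}|$. Reducing modulo $t+1$ then gives $\sum_{i\in T}u_i=j$, which in turn forces $u_F=\mathbf 1$. Thus $w^j$ selects the disjoint union $E_j$ of the anchor cell, of mass $\pi^k$, and the slice $\mathcal C_j=\{z\in \mathcal C:\sum_{i\in T}u_i(z)=j\}$.

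The slices $\mathcal C_0,\dots,\mathcal C_t$ partition $\mathcal C$. The two extreme slices are single cells, each of mass at most $\pi^k$. Since $t\ge 3$,

$$\sum_{j=1}^{t-1}\mathcal D(E_j)\ge\mathcal D(\mathcal C)\qquad\text{and}\qquad\sum_{j=1}^{t-1}\mathcal D(E_j)\mathsf R(E_j)\le\mathcal D(\mathcal C)\mathsf R(\mathcal C)+(t-1)\pi^k.$$

The smallest $\mathsf R(E_j)$ is at most the second sum divided by the first. ∎

Under the uniform distribution, let $\mathrm{cube}_k(y)$ be the minimum of $\mathbb E[\ell(f(z),y)\mid z\in\mathcal C]$ over all subcubes of codimension at most $k$. This quantity refers to no instance.

**Theorem 1 (Loss of Locality).** *Let $\sigma=0$, $k\ge1$ and $t\ge3$. For every model $f$ and every instance $x$,*

$$\mathrm{cube}_k(f(x))\le\mathrm{opt}_k(x)\qquad\text{and}\qquad \mathrm{opt}_{k+t}(x)\le\mathrm{cube}_k(f(x))+(t-1)2^{-t}.$$

*In particular, $\mathrm{opt}_{k+t}(x')\le\mathrm{opt}_k(x)+(t-1)2^{-t}$ whenever $f(x')=f(x)$.*

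*Proof.* The error of a flat is the average of the errors of its cells. This gives the first inequality, which is Lemma 1 of Koriche et al. (2026). The second is trivial if $k+t\ge d$. Otherwise, apply Lemma 2 to an optimal subcube, for which $\pi^{|S|+t}/\mathcal D(\mathcal C)=2^{-t}$. ∎

An overhead of $\log(1/\varepsilon)+O(\log\log(1/\varepsilon))$ features thus suffices for error $\varepsilon$, and the leading term cannot be improved. To see this, take $f=z_1\vee(z_2\wedge\dots\wedge z_d)$ with $d\ge t+3$, and $x=(-1,+1,\dots,+1)$. Then $\mathrm{cube}_1(+1)=0$. A $(1+t)$-sparse explanation selects at most $2^{t+1}$ cells, and its anchor cell has error at least $1/4$. Hence $\mathrm{opt}_{1+t}(x)\ge2^{-t-3}$.

When $\sigma>0$, the distribution itself depends on $x$, and we can ask whether the anchor adds anything to this dependence. The following tool will also serve in Section 5.

**Lemma 3 (Cones).** *Let $W$ be a linear subspace of $\mathbb R^K$, and let $J\subseteq K$ be such that no nonzero vector of $W$ vanishes on $J$. Let $A\subseteq W$ be an affine subspace on which $\sum_{i\in J}u_i$ is constant and some coordinate $u_j$ is identically $1$. Then $(A\cap\{0,1\}^K)\cup\{\mathbf 0\}$ is a flat.*

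*Proof.* Let $u=\sum_a c_a\,a$ be a $0/1$ vector in the linear span of $A$. Then $\sum_ac_a=u_j\in\{0,1\}$. If this sum is $1$, then $u\in A$. If it is $0$, then $\sum_{i\in J}u_i=0$, so $u$ vanishes on $J$ and $u=\mathbf 0$. ∎

Let $\mathrm{hyp}_k(\mu)$ be the minimum of $\mathsf R(E)$ over all events $E=\{z:b\cdot z=c\}$ with $b\in\mathbb R^d$, $\|b\|_0\le k$ and $\mathcal D(E)\ge\mu$. These hyperplanes need not contain $x$.

**Theorem 2 (Anchoring as Coverage).** *For all $\sigma\ge0$, $2\le k\le d$ and $\mu\in(0,1]$,*

$$\mathrm{hyp}_k(\pi^k)\ \le\ \mathrm{opt}_k(x)\ \le\ \mathrm{hyp}_k(\mu)+k^2\pi^k/\mu.$$

*Proof.* A $k$-sparse explanation selects its anchor cell, which has mass at least $\pi^k$. This gives the left inequality.

For the right one, write an optimal $E$ as $\{z:u(z)_K\in A\}$, with $|K|=k$ and $A$ affine. Partition the $0/1$ points of $A$ other than $\mathbf 0$ and $\mathbf 1$ by their Hamming weight and their first nonzero coordinate. This yields $k(k-1)\ge2$ classes, some possibly empty. By Lemma 3 with $W=\mathbb R^K$ and $J=K$, each class together with $\mathbf 0$ is a flat of cost $k$.

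The regions of these flats have total mass at least $\mathcal D(E)-2\pi^k+k(k-1)\pi^k\ge\mathcal D(E)$. Their errors, weighted by mass, sum to at most $\mathcal D(E)\mathsf R(E)+k^2\pi^k$. One of them therefore has error at most $\mathsf R(E)+k^2\pi^k/\mu$, and Lemma 1 realizes it. ∎

So anchoring guarantees coverage $\pi^k$, while any hyperplane with coverage $k^2\pi^k/\varepsilon$ can be anchored at a loss of $\varepsilon$.

## 4. Complexity on Decision Trees

From now on, $\mathcal D$ is uniform unless stated otherwise. In a decision tree, the error of a subcube is computable in one traversal. Moreover, the leaves supply subcubes on which the prediction is constant, and Lemma 2 allows us to use any of them.

### 4.1 The Leaf Explainer

**Theorem 3 (Polynomial-Time Guarantee).** *Given a decision tree, an instance $x$, a budget $k\ge1$ and $\varepsilon\in(0,1)$, one can compute, in time polynomial in the input size and $1/\varepsilon$, an explanation with*

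$$\mathsf R(w)\le\mathrm{opt}_k(x)+\varepsilon\qquad\text{and}\qquad\|w\|_0\le k+\log L+3\log(2/\varepsilon)+1.$$

*Proof.* An optimal explanation selects an event of mass at least $2^{-k}$. By (1), the leaves with loss at most $\mathrm{opt}_k(x)+\varepsilon/2$ have total mass at least $2^{-k}\varepsilon/2$. One of them therefore has depth at most $k+\log(2L/\varepsilon)$.

Among the leaves of at most that depth, choose one whose label is closest to $f(x)$. Let $t=\lceil2\log(2/\varepsilon)\rceil\ge3$, so that $(t-1)2^{-t}\le2^{-t/2}\le\varepsilon/2$. If fewer than $t$ features lie outside the leaf, the full explanation meets both bounds. Otherwise, return the best of the explanations constructed in Lemma 2. Each selects $O(\varepsilon^{-2})$ explicit cells, so it can be evaluated in polynomial time. ∎

The argument extends to $\sigma>0$. There, (1) yields a suitable leaf of mass at least $\varepsilon\pi^k/(2L)$, and Lemma 2 anchors it within the budget $k+\lceil\log_{1/\pi}(16dL/\varepsilon^2)\rceil$.

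### 4.2 A Matching Lower Bound

For a classifier, the leaf explainer may as well use a shallowest leaf with the right label, whether or not $x$ reaches it. We now show that no polynomial-time method improves its leading overhead. The reduction encodes a formula in $O(\log L)$ fixed features, each chosen among a polylogarithmic number of options. It then uses the free features as the coins of a statistical test.

**Source Problem.** We use the Gap Exponential Time Hypothesis (Dinur, 2016; Manurangsi and Raghavendra, 2017) in its standard bounded-occurrence form (see Manurangsi, 2020).

**Assumption 1 (Gap-ETH).** *There are constants $\delta>0$ and $\Delta$ for which the following problem cannot be solved in time $2^{o(m)}$. Given a 3-CNF formula $\varphi$ with $m$ clauses, in which each variable occurs at most $\Delta$ times, distinguish the* positive *case, where $\varphi$ is satisfiable, from the* negative *case, where every assignment violates at least $\delta m$ clauses.*

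Put $b=\lfloor(\log m)/60\rfloor$ and $A=m^{1/20}$. Split the clauses into $s=\lceil m/b\rceil$ groups of at most $b$ clauses. An *option* of a group assigns a truth value to each variable occurrence in that group so as to satisfy all of its clauses. Each group has at most $8^b\le A$ options, and options of different groups are regarded as distinct.

Order the occurrences of each variable cyclically. For each occurrence $o$, with successor $o'$, create two sets of options, called *tests*:

- the set of all options of the group of $o$;
- the set of options that make $o$ false or make $o'$ true.

There are $M\in[2m,6m]$ tests, counted with multiplicity. Each test involves at most two groups, and each group is involved in at most $9b$ tests. A set $H$ of options *passes* a test $E$ if $|E\cap H|=1$. Let $\kappa=\delta/(6\Delta)$.

**Lemma 4 (Tests).** *In the positive case, some set of $s$ options passes all tests. In the negative case, every set of options, of any size, fails at least $\kappa M$ tests.*

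*Proof.* A satisfying assignment induces one option per group, and this set passes both kinds of test.

Now let $H$ be any set of options. Call a variable *clean* if $H$ passes both tests of each of its occurrences. The tests of the first kind give each occurrence of a clean variable a unique value. Those of the second kind forbid a true occurrence followed by a false one, so the value is constant around the cycle. These values satisfy every clause whose variables are all clean. In the negative case, at least $\delta m/\Delta$ variables are therefore not clean, and each accounts for a different failed test. ∎

**The Construction.** Fix $\gamma\in(0,1)$ and put $B=\lceil2/\gamma\rceil$. Choose a constant integer $r\ge1$ with $54Br2^{-r}\le\kappa$, and let $\rho=2^{-r}$. The features are $D=Brs=\Theta(m/\log m)$ *address bits*, together with $r$ bits for each option $i$. Let $\xi_i\in\{0,1\}$ indicate that all $r$ bits of option $i$ equal $+1$. For a test $E$, define

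$$X_E=\Big(\sum_{i\in E}(\xi_i-\rho)-1\Big)^2-\rho(1-\rho)|E|.$$

The subtracted term cancels the variance contributed by free options.

An explanation must not be able to choose the tests by fixing address bits. To prevent this, we use the extractor of Kamp and Zuckerman (2006). It is a polynomial-time map from $D$ bits to $\Omega(D^{0.8})$ bits. Its output is within total variation distance $o(1)$ of uniform whenever at least $D^{0.9}$ input bits are independent and uniform and the others are fixed.

The tree $f$ reads all address bits and applies the extractor. It derives $q=\lceil\sqrt m\rceil$ tests $E_1,\dots,E_q$, each by reducing $2\lceil\log M\rceil$ output bits modulo $M$. It then reads the bits of all options in these tests, and outputs $+1$ if and only if the *score* $\frac1q\sum_jX_{E_j}$ is at most $\kappa/4$. We have

$$D\le\log L\le D+2Arq=(1+o(1))D, \tag{2}$$

and the tree can be built in time $2^{O(D)}$.

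**Lemma 5 (Formulas and Subcubes).** *In the positive case, $\mathrm{cube}_{rs}(+1)=o(1)$. In the negative case, $\mathrm{cube}_{j}(+1)=1-o(1)$ for $j=\lfloor D-D^{0.9}\rfloor$.*

*Proof.* Call a subcube *regular* if it leaves at least $D^{0.9}$ address bits free and fixes either all or none of the bits of each option. For such a subcube, let $J$ be the set of fixed options and let $H=\{i\in J:\xi_i=1\}$.

*Step 1: the score concentrates.* On a regular subcube, the variables $\xi_i$ with $i\notin J$ are independent Bernoulli variables of mean $\rho$. The average $\bar X=\frac1M\sum_EX_E$ therefore has expectation

$$\mu=\frac1M\sum_E\Big[\big(|E\cap H|-1-\rho|E\cap J|\big)^2-\rho(1-\rho)|E\cap J|\Big].$$

We have $|X_E|\le9A^2$, and each test intersects at most $18b$ tests. Hence $\operatorname{Var}\bar X\le81A^4\cdot18b/M=o(1)$. Given $\xi$, an average over $q$ independent uniform tests has mean $\bar X$ and variance at most $81A^4/q=o(1)$. The tuple of tests chosen by the tree is independent of $\xi$ and within distance $o(1)+q/M=o(1)$ of uniform. By Chebyshev's inequality, the score is within $\kappa/8$ of $\mu$ with probability $1-o(1)$, uniformly over regular subcubes.

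*Step 2: the positive case.* Fix to $+1$ the bits of the $s$ options given by Lemma 4. This subcube is regular, has codimension $rs$, and satisfies $J=H$. So $\mu=\rho^2-\rho(1-\rho)\le0$, and the tree outputs $+1$ with probability $1-o(1)$.

*Step 3: the negative case.* Take any subcube of codimension at most $D-D^{0.9}$. Conditioning on the remaining bits of the options that it touches partitions it into regular subcubes with $|J|\le D$. Consider one of them, and put $\beta_E=\rho|E\cap J|$.

If $H$ fails $E$, then $|E\cap H|-1$ is a nonzero integer, so the corresponding square in $\mu$ is at least $1-2\beta_E$. Each summand is thus at least $\mathbb 1[H\text{ fails }E]-3\beta_E$. Since $sb\le2m\le M$,

$$\frac1M\sum_E\beta_E\le\frac{9b\rho D}{M}\le9Br2^{-r}\le\frac\kappa6.$$

Lemma 4 gives $\mu\ge\kappa/2$. The tree therefore outputs $+1$ with probability $o(1)$ on each part, and hence on the whole subcube. ∎

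**Theorem 4 (Hardness).** *Assume Gap-ETH, and fix $\varepsilon\in(0,\frac12)$ and $\gamma\in(0,1)$. For classification trees, no algorithm running in time $\mathrm{poly}(d)\cdot L^{o(\log\log L)}$ distinguishes*

$$\mathrm{opt}_k(x)\le\varepsilon\qquad\text{from}\qquad\mathrm{opt}_{k'}(x)\ge1-\varepsilon,\quad\text{where } k'=k+\lfloor(1-\gamma)\log L\rfloor.$$

*Proof.* Build $f$ from $\varphi$, with $m$ large. If no leaf is labeled $+1$, the formula is negative by Lemma 5. Otherwise, let $x$ be any instance reaching such a leaf. Set $k=rs+t$, where $t\ge3$ is a constant with $(t-1)2^{-t}\le\varepsilon/2$.

In the positive case, Lemma 5 and Theorem 1 give $\mathrm{opt}_k(x)\le\varepsilon$. For the negative case, (2) and $rs\le\gamma D/2$ give $k'\le(1-\gamma/2+o(1))D\le D-D^{0.9}$. The same two results then yield $\mathrm{opt}_{k'}(x)\ge1-\varepsilon$.

Finally, $d=\mathrm{poly}(m)$ and $L^{o(\log\log L)}=2^{o(D\log D)}=2^{o(m)}$, which contradicts Assumption 1. ∎

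On these instances, a $k'$-sparse explanation can be evaluated in time $2^{O(D)}$ by listing its cells. The lower bound therefore also applies to finding a $k'$-sparse explanation within any fixed additive error below $1$ of $\mathrm{opt}_k(x)$.

## 5. Dealing with the Choice of Weights

We now aim to match Theorem 4 without exceeding the budget at all. Two choices must be made, the support and the weights, and this section handles the second. A flat over $k$ features may contain exponentially many points. We show that, for every model, a number of points independent of $k$ is enough.

Call a nonempty set $Q\subseteq\{0,1\}^K\setminus\{\mathbf 0\}$ a *petal* if $Q\cup\{\mathbf 0\}$ is a flat. The proof below finds petals in two ways. A set of high rank contains independent points that span nothing new, and a set of low rank splits into few cones.

**Lemma 6 (Partition).** *If $P$ is a flat with $n\ge6$ points, then $P\setminus\{\mathbf 0\}$ can be partitioned into $O(n^{2/3}\log^2n)$ petals, each of size at most $n/2$.*

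*Proof.* Let $q=\lceil n^{1/3}\rceil\le n/2$, and start from $G=P\setminus\{\mathbf 0\}$.

*Step 1: high rank.* Suppose that the rank $r$ of $G$ satisfies $r^2\ge3nq$. Choose a basis of $\operatorname{span}G$ inside $G$. Distinct nonzero $0/1$ vectors are never proportional. So every nonzero point of $P\cap\operatorname{span}G$ outside the basis involves at least two basis vectors in its expansion. For each such point, join two of these basis vectors by an edge.

The resulting graph has $r\le n$ vertices and at most $n$ edges. By Turán's theorem, it has an independent set of size at least $r^2/(2n+r)\ge q$. Let $I$ be an independent set of size exactly $q$. Any $0/1$ vector in the span of a subset $I'\subseteq I$ belongs to $P$, and its expansion contains no edge. It is therefore $\mathbf 0$ or a member of $I'$. Thus every nonempty subset of $I$ is a petal.

Remove $I$ from $G$ and repeat while the rank condition holds. At the end, $W=\operatorname{span}G$ has dimension $r<\sqrt{3nq}=O(n^{2/3})$. The nonempty sets $I\setminus W$ partition $P\setminus W$ into at most $n/q\le n^{2/3}$ petals of size at most $q$.

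*Step 2: low rank.* It remains to partition the nonzero points of $P\cap W=W\cap\{0,1\}^K$. Choose a set $J$ of $r$ coordinates onto which $W$ projects injectively. A *piece* is a nonempty set of the form

$$\Big\{u\in W\cap\{0,1\}^K:\ \textstyle\sum_{i\in J}u_i=s,\ \ u_{J'}=c\Big\},$$

where $J'\subseteq J$ and $c$ is a nonzero $0/1$ vector. By Lemma 3, every piece is a petal.

Fix $s\in[r]$, and consider the points with $s$ ones in $J$. Some coordinate of $J$ equals $1$ on at least a fraction $s/r$ of them. Remove those points and repeat on the rest. Each removed set is a piece, with the earlier coordinates fixed to $0$ and the current one to $1$. No point remains after $\lfloor(r/s)\ln n\rfloor+1$ rounds. Summing over $s$ gives $O(r\log^2n)$ pieces.

*Step 3: sizes.* At most one piece has more than $n/2$ points. Split it along the coordinates of $J$, one at a time, always continuing with the part that exceeds $n/2$. Since $J$ determines the points of $W$, this stops after at most $r$ splits. All the parts are pieces. ∎

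**Theorem 5 (Few Cells Suffice).** *There is an absolute constant $c$ with the following property. For every model and every $\eta\in(0,1)$, each flat $P$ contains a flat $P'$ with at most $N=\lceil c\eta^{-4}\rceil$ points and $\mathsf R(P')\le\mathsf R(P)+\eta$. In particular, some $k$-sparse explanation with error at most $\mathrm{opt}_k(x)+\eta$ selects at most $N$ cells.*

*Proof.* Let $n=|P|\ge6$. Lemma 6 provides $b\le c'n^{3/4}$ petals, for an absolute constant $c'$. Adding $\mathbf 0$ to each yields $b$ flats. Together they have $n-1+b\ge n$ cells, counted with multiplicity, whose errors sum to at most $n\mathsf R(P)+b$. One of these flats therefore has error at most $\mathsf R(P)+c'n^{-1/4}$. Its size is at most $n/2+1\le2n/3$.

Take $c\ge6$, and iterate until the size is at most $N$. The sizes decrease geometrically, so the error increases in total by at most $c'N^{-1/4}/(1-(2/3)^{1/4})$. This is at most $\eta$ when $c$ is large enough. The last claim follows from Lemma 1. ∎

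## 6. Dealing with the Choice of Support

Fix $\varepsilon\in(0,1)$, and set

$$\eta=\varepsilon/3,\qquad t=\lceil2\log(1/\eta)\rceil,\qquad h_0=\log(2L/\eta),\qquad h=t+\lceil h_0\rceil.$$

Let $N$ be as in Theorem 5. Call a leaf *deep* if its depth exceeds $k-t$.

If a leaf of near-optimal loss is not deep, Lemma 2 anchors it within the budget. Otherwise, every good cell must almost coincide with a deep leaf. We use this fact to recover all but $h$ features of the support, and then we search for the remaining ones.

### 6.1 Skeletons and Heavy Features

A leaf may have depth close to $L$. Guessing directly which of its literals are absent from a cell would then cost $L^{\Theta(\log L)}$. The next lemma identifies these literals by comparing a few leaves.

**Lemma 7 (Skeletons).** *One can compute a list $\mathcal L$ of $2^{O(h\log(h/\eta))}$ terms, in time polynomial in this bound and the input size, with two properties.*

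1. *Every term of $\mathcal L$ has at least $k-h$ literals.*
2. *Let $a$ be a term with at most $k$ literals, such that a uniform instance satisfying $a$ reaches a deep leaf with probability at least $\eta$. Then some term of $\mathcal L$ is a subset of $a$.*

*Proof.* Fix such a term $a$, and condition on it throughout. A leaf $\lambda$ consistent with $a$ is reached with probability $2^{-|\lambda\setminus a|}$. Call it *close* if it is deep and $|\lambda\setminus a|\le h_0$. The other deep leaves have total probability at most $L2^{-h_0}=\eta/2$, so the close leaves have total probability at least $\eta/2$. Every close leaf satisfies

$$|a\setminus\lambda|=|a|-|\lambda|+|\lambda\setminus a|\le t+h_0\le h. \tag{3}$$

Pick a close leaf $\lambda_0$ and let $F_0=\lambda_0\setminus a$. The term $\lambda_0\setminus F_0$ is a subset of $a$ and has more than $k-t-h_0\ge k-h$ literals. We show that it has a short description.

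Suppose that $F_j\subseteq F_0$ has been defined and that $|F_j|>8\ln(2/\eta)$. Its literals concern distinct free features. By Hoeffding's inequality, at least three quarters of them hold with probability at most $e^{-|F_j|/8}<\eta/2$. Hence some instance reaches a close leaf $\lambda_{j+1}$ while satisfying fewer than three quarters of $F_j$. Then $F_{j+1}=F_j\cap\lambda_{j+1}$ has size below $\frac34|F_j|$. After $q=O(\log h)$ steps, we reach $|F_q|\le8\ln(2/\eta)$.

Each difference $F_j\setminus F_{j+1}$ is a subset of $\lambda_0\setminus\lambda_{j+1}$. By (3), the latter set has at most $|\lambda_0\setminus a|+|a\setminus\lambda_{j+1}|\le2h$ elements. So $\lambda_0\setminus F_0$ is determined by $q+1$ leaves, by $q$ subsets of known sets of size at most $2h$, and by at most $8\ln(2/\eta)$ literals of $\lambda_0$. Since $|\lambda_0|<L\le2^h$, there are $2^{O(h\log(h/\eta))}$ such descriptions. We enumerate them all and keep the terms with at least $k-h$ literals. ∎

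A feature not fixed by a term $a$ is *heavy* for $a$ if the tree tests it with probability at least $\eta/h$ on a uniform instance satisfying $a$. These probabilities are computable in one traversal.

**Lemma 8 (Heavy Features).** *A term $a$ has at most $h^2/\eta$ heavy features. If $a'$ extends $a$ by at most $h$ literals on features that are not heavy for $a$, then $|\mathsf R(a')-\mathsf R(a)|\le\eta$.*

*Proof.* Given $a$, the expected number of free features tested equals the entropy of the leaf reached, which is at most $\log L\le h$. This gives the first claim.

For the second, draw $z$ uniformly from $a$ and overwrite the new features to obtain $z'$, which is uniform in $a'$. The two instances reach the same leaf unless the path of $z$ tests a new feature. This has probability at most $\eta$. ∎

### 6.2 The Approximation Scheme

A *table* over $K$ is a list of at most $N$ vectors of $\{0,1\}^K$, with repetitions allowed. We identify each row with its cell. Algorithm 1 explores all the choices indicated.

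> **Algorithm 1: Exact-Budget Explainer**
>
> **Input:** decision tree $f$, instance $x$, budget $k\ge1$, accuracy $\varepsilon$.
>
> If $k\ge d$, return the full explanation. Otherwise, take as candidates the constant explanation $w_0=f(x)$ and, for each leaf that is not deep, the explanations of Lemma 2 with $t$ extra features. Add every candidate obtained as follows.
>
> 1. Choose between $1$ and $N$ terms of $\mathcal L$, with repetitions allowed, whose features form a set $K$ with $|K|\le k$. Extend each term to a cell over $K$. Choose a table whose rows lie in the span of the flip vectors of these cells.
> 2. Repeat any number of times, keeping $|K|\le k$: choose a feature that is heavy for some row, and append it to $K$ with an arbitrary column.
> 3. Choose $e\le k-|K|$. Take the first $e$ features outside $K$ that are heavy for no row, if they exist, and append them all with arbitrary columns.
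> 4. If the flat spanned by the rows has cost at most $k$, realize it by Lemma 1.
>
> Return a candidate of least relevance error.

**Theorem 6 (End-to-End Guarantee).** *For every classification or regression tree, Algorithm 1 returns an explanation with $\|w\|_0\le k$ and $\mathsf R(w)\le\mathrm{opt}_k(x)+\varepsilon$. It is deterministic, and its running time is $L^{\mathrm{poly}(1/\varepsilon)\log\log L}$ times a polynomial in the input size.*

*Proof.* All candidates are $k$-sparse explanations. Assume $k<d$, and write $R^*=\mathrm{opt}_k(x)$. If some leaf with loss at most $R^*+2\eta$ is not deep, then Lemma 2 gives a candidate with error at most $R^*+2\eta+(t-1)2^{-t}\le R^*+3\eta$. We may therefore assume that all such leaves are deep.

*Step 1: a target flat.* By Lemma 1 and Theorem 5, there is a flat $P$ over some set $K^*$ with cost at most $k$, at most $N$ points, and $\mathsf R(P)\le R^*+\eta$. Let $a_1,\dots,a_g$ be its points whose cells have error at most $\mathsf R(P)$. There is at least one. Replace $P$ with the flat that they span. This discards only cells of above-average error, so the three properties persist.

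*Step 2: recovering most of the support.* By (1), a uniform instance in the cell of $a_i$ has loss at most $R^*+2\eta$ with probability at least $\eta$, and it then reaches a deep leaf. By Lemma 7, this cell extends a term of $\mathcal L$.

In line 1, choose these $g$ terms, so that $K\subseteq K^*$ and $|K|\ge k-h$. Extend them to the restrictions of $a_1,\dots,a_g$ to $K$. The restrictions of all points of $P$ lie in the span of these vectors, so we may choose them as the table. In line 2, keep appending features of $K^*$ that are heavy for some row, with their columns in $P$, until none is left.

*Step 3: replacing the rest.* The $e\le h$ remaining features of $K^*$ are heavy for no row. Line 3 can therefore find $e$ features with this property, though perhaps different ones. Give them the remaining columns of $P$.

The resulting table is $P$ with some coordinates renamed, so it is a flat of the same cost. Each of its cells and the corresponding cell of $P$ extend the same row by $e$ literals on features that are not heavy. By Lemma 8, their errors differ by at most $2\eta$. This candidate has error at most $R^*+3\eta=R^*+\varepsilon$.

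*Step 4: running time.* A subspace of dimension $g\le N$ has at most $2^g$ points in the Boolean cube. They can be listed by trying all values on $g$ coordinates that determine its vectors. This allows us to enumerate the tables and to evaluate each candidate.

Each term of $\mathcal L$ misses at most $h$ features of $K$, so line 1 has at most $N^2(|\mathcal L|2^h)^N2^{N^2}$ outcomes. Lines 2 and 3 append at most $h$ features. By Lemma 8, they have at most $(h+1)^2(2^NNh^2/\eta)^h$ outcomes. The total is $2^{O(N^2+Nh\log(h/\eta))}$. Since $N=O(\varepsilon^{-4})$ and $h=O(\log(L/\varepsilon))$, the stated bound follows. ∎

For fixed $\varepsilon$, Theorem 4 shows that the exponent $\log\log L$ has the right order. By the reduction of Kozachinskiy (2023), the same guarantee for (P1) would place SAT in quasi-polynomial time. Unless that happens, enlarging the explanation class from subsets to linear functions makes approximation on trees strictly easier.

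## 7. Conclusion

A linear explanation can owe its relevance to instances that have nothing in common with $x$ except the prediction. Under the uniform distribution, the optimal error is almost independent of the instance, and under localized distributions the anchor acts as a coverage constraint. On decision trees, this yields a polynomial-time explainer with an overhead of $\log L$ features and an almost-polynomial one with no overhead, both tight under Gap-ETH.

These statements concern the relevance objective (P2). They do not imply that explanations obtained by minimizing fidelity behave like the one in Example 1. They do show that a low relevance error is not, on its own, evidence that an explanation describes the user's case. Three questions remain open.

**Localized distributions.** Theorems 4 to 6 are proved only for $\sigma=0$. When $\sigma>0$, cells have unequal masses, and a good flat may need many very light cells. We do not know whether an exact-budget scheme exists in that regime.

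**Dependence on the accuracy.** Algorithm 1 is not practical, because its exponent is polynomial in $1/\varepsilon$. Determining the number of cells really needed in Theorem 5 would be a first step towards reducing it.

**Restoring locality.** If all nonzero contributions have the same sign, an explanation selects only its anchor cell and is equivalent to a subset. Lemma 2 shows that one contribution of the opposite sign is enough to lose locality. A criterion that permits compensation while remaining tied to $x$ will therefore need a further ingredient, such as a joint bound on relevance and fidelity.
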